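# How Far Local Hessians Can Accelerate Distributed Energy Management: The Exponent 1/(2k) for Time-Invariant Plug-and-Play Algorithms With k Prices

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed double-Newton descent (DDND) algorithm lets each device use its own Hessian while exchanging only a few auxiliary variables. This article determines how fast such a design can be. We consider time-invariant algorithms in which an energy router averages its participants' reports and broadcasts $k$ numbers. The rules must be differentiable and vanish at the zero-load equilibrium, and the same rules must converge for every population of participants. Their memory and their use of each device's own curvature are unrestricted. For curvatures in $[1,\kappa]$, $\kappa\ge8$, we prove that the worst-case time constant on one energy body with $m\ge19k^2$ participants is at least $c_k(\kappa/m)^{1/(2k)}/\ln\kappa$. We then construct a fully distributed algorithm with $k$ prices per router and carrier. If operating limits are absent and each device's own Hessian varies by a bounded factor, its time constant is at most of order $\kappa^{1/(2k)}$ on every fixed network. Hence, the exponent $1/(2k)$ is exact for this class. With one price, local Hessians cannot improve the square-root exponent of accelerated gradient methods. Each additional price lowers the exponent, but no fixed number removes the dependence on $\kappa$.**

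***Index Terms*—Distributed algorithm, energy body (EB), energy router (ER), lower bound, Newton descent.**

## I. Introduction

In an energy internet, energy bodies (EBs) dispatch their participants and trade power, heat, and gas through energy routers (ERs) [1], [2]. The devices differ widely in size, and so do the curvatures of their costs. The ratio $\kappa$ of the largest curvature to the smallest is a basic obstacle to fast price adjustment.

Li *et al.* [1] proposed the distributed double-Newton descent (DDND) algorithm to accelerate this adjustment. Each participant and each line scales its update by its own inverse Hessian. The Hessians are never transmitted, and neighbors share only a few auxiliary variables. Simulations in [1] show a clear gain over gradient descent. This raises the question of how large the gain can be, and whether it depends on the number of shared variables.

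Earlier results fall into two groups. In the first, curvature is not exchanged. Geometric rates for resource allocation are given in [3]. Tuned momentum [4] and the alternating direction method of multipliers [5] attain time constants of order $\sqrt\kappa$. For time-invariant gradient methods, Ugrinovskii *et al.* [6] proved this order optimal by using the gain-margin theory of [7]. However, their gains do not depend on the Hessian. Arjevani and Shamir [8] allow local Hessian operations, but their lower bound needs high-dimensional decisions, whereas a device in [1] has at most three.

In the second group, curvature information travels through the network, as in Newton–Raphson consensus [9] and distributed Laplacian solvers [10]. Such methods can avoid a polynomial dependence on $\kappa$, but they leave the architecture of [1]. The information needed for a price mechanism to converge at all was studied in [11]. To our knowledge, no earlier result relates the best achievable rate to the number of shared prices.

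The contributions of this article are as follows.

1) We prove a lower bound of order $\kappa^{1/(2k)}/\ln\kappa$ for the time-invariant, plug-and-play algorithms with $k$ prices defined in Section II-B. It holds on a single EB whose size is independent of $\kappa$. Each device may use arbitrary finite memory and arbitrary functions of its own curvature.

2) We construct a multiprice Newton descent algorithm for joint dispatch and routing. It converges under polyhedral operating limits. Without such limits, it attains the exponent $1/(2k)$ on every fixed network, provided that each device's own Hessian varies by a bounded factor. For $k\ge2$, this improves on the square-root exponent of [4] and [5].

3) We show that the improvement cannot be uniform in the system size. With $m$ participants, fixed accuracy requires order $\sqrt{\min\{m,\kappa\}}$ rounds, even with arbitrarily many prices and time-varying gains.

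Lemma 1 below adapts the gain-margin argument of [6], [7] to a determinant. That argument needs a continuum of plants, while an EB of fixed size offers only finitely many proportions of given participants. We bridge this gap with Dufresnoy's theorem on holomorphic curves [12], [13].

The closest precursors of our algorithm are the layered least-squares systems of Bobrovnikova and Vavasis [14] and the redundant multilevel systems of Griebel [15]. Its iteration is that of Chambolle and Pock [16], applied to a layered formulation and analyzed in the proximal form of [17]. The third result uses the polynomial method [18].

## II. System Model and Algorithm Class

### A. Joint Dispatch and Routing Model

A *node* is a pair consisting of an ER and a carrier. An *element* is a scalar decision $x_e$, either a line flow or a participant's injection of one carrier. There are $N$ nodes and $M$ elements. In the incidence matrix $O\in\mathbb R^{N\times M}$, a line's column has one entry $1$ and one entry $-1$, and an injection's column has a single entry $\pm1$. Node $i$ meets $d_i\ge1$ elements.

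A *device* $\sigma$ is a line or a participant, and $x_\sigma$ collects its elements. Given the must-run loads $l$, the problem is

$$\min\ C(x)=\sum_\sigma C_\sigma(x_\sigma)\quad\text{subject to}\quad Ox=l,\quad x_\sigma\in\Omega_\sigma. \tag{1}$$

We assume that (1) is feasible, that each $\Omega_\sigma$ is a polyhedron, and that the costs are twice continuously differentiable with

$$r_\sigma I\preceq\nabla^2C_\sigma\preceq\beta r_\sigma I,\qquad 1\le r_\sigma\le\kappa. \tag{2}$$

The range $[1,\kappa]$ is public, whereas $r_\sigma$ is local information.

*Remark 1:* Problem (1) minimizes the sum of generation and delivery costs, as does [1, (33)]. As printed, the dispatch dynamics [1, (37)–(39)] do not involve the delivery costs, so their equilibrium need not minimize this sum. Consider two EBs with generation costs $x^2/2$, loads $2$ and $0$, and one line with cost $\chi^2/2$. A common price gives $\chi=1$ and total cost $3/2$. The optimum has $\chi=2/3$ and cost $4/3$. Our algorithm addresses the joint problem (1).

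### B. Algorithms With k Prices

The lower bounds use the simplest case of (1). One ER serves $m$ participants with one carrier, costs $r_ix_i^2/2$, no limits, and total load $m\ell$. The list $(r_1,\dots,r_m)\in[1,\kappa]^m$ is called a *population*. The optimum is

$$x_i^*=\frac{\ell}{r_iS},\qquad S=\frac1m\sum_{j=1}^m\frac1{r_j}. \tag{3}$$

The same problem describes routing over $m$ parallel lines. We consider updating rules of the form

$$\begin{aligned}
\bar u(t)&=\frac1m\sum_{i=1}^m U(s_i(t),\ell;r_i), & y(t)&=Y(s_0(t),\bar u(t),\ell)\in\mathbb R^k,\\
s_0(t+1)&=F_0(s_0(t),\bar u(t),\ell), & s_i(t+1)&=F(s_i(t),y(t),\ell;r_i),
\end{aligned} \tag{4}$$

with decisions $x_i(t)=X(s_i(t),\ell;r_i)$. Here, $s_0$ is the state of the ER, $s_i$ is that of participant $i$, and $s$ collects all states. The nominal initial states are $J_0(\ell)$ and $J(\ell;r_i)$.

The $k$ entries of $y$ are called prices, whatever their meaning. States and reports may have any finite dimension. The maps may depend arbitrarily on $\kappa$, $k$, and the displayed $r_i$, but not on $t$ or $m$.

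We call (4) a *$k$-price algorithm* if it satisfies two conditions.

**(A1) Smoothness and silence at zero load.** For each curvature, all the maps above vanish at the origin and are differentiable there.

**(A2) Plug-and-play convergence.** For every population of every size, there are $C_0$ and $\rho\in(0,1)$ such that, for all small $(s(0),\ell)$ and all $t$,

$$\|s(t+1)-s(t)\|\le C_0\rho^t(\|s(0)\|+|\ell|).$$

Moreover, $|x_i(t)-x_i^*|\le C_0\rho^t|\ell|$ from the nominal initial state.

Let $\rho_*$ be the infimum of the admissible $\rho$ for a population. The *time constant* $T_m$ is the supremum of $1/(1-\rho_*)$ over populations of size $m$.

*Remark 2:* Every linear rule satisfies (A1). This covers local Newton steps, proximal steps, momentum, and integral action on quadratic costs. Condition (A2) allows conserved quantities and nonunique equilibria, both of which occur in [1].

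Some restriction such as (A1) is necessary. If participants report $1/r_i$, or report $\ell/r_i$ to an ER that divides by the average, then (3) is found in one round. Condition (A1) excludes this use of one device's curvature as a gain elsewhere.

## III. Limits and Design of Newton-Based Price Dynamics

### A. Lower Bound

We linearize (4) at the origin. With $\ell=0$, a participant of curvature $r$ has dynamics $s^+=A_rs+B_ry$ and report $H_rs$. The ER has dynamics $s_0^+=A_0s_0+B_0\bar u$ and output $y=H_0s_0+D_0\bar u$. Their transfer matrices are

$$G_r(z)=H_r(zI-A_r)^{-1}B_r,\qquad K(z)=H_0(zI-A_0)^{-1}B_0+D_0.$$

A population is identified with its distribution $\pi$ of curvatures. Define

$$G_\pi=\sum_r\pi(r)G_r,\qquad S(\pi)=\sum_r\frac{\pi(r)}r,$$

$$Q_\pi(z)=\det(zI-A_0)\det\big(I_k-K(z)G_\pi(z)\big). \tag{5}$$

Let $\nu(\pi)$ be the order of the rational function $Q_\pi$ at $z=1$, counted as negative for a pole.

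The proof compares two estimates of how much $Q_\pi$ changes with $\pi$ at a point slightly to the right of $1$. Stability allows a factor of roughly $T_m^{2k}$. Optimality forces a factor of roughly $\kappa/m$.

*Lemma 1:* For a $k$-price algorithm, any two populations $\pi,\pi'$, and real $z>1$,

$$\left|\frac{Q_\pi(z)}{Q_{\pi'}(z)}\right|\le\left(\frac{z+1}{z-1}\right)^{2k}. \tag{6}$$

In particular, $\nu(\pi')-\nu(\pi)\le2k$.

The proof is given in Appendix A.

Next, let $\pi$ have $m$ participants, at least $3k+1$ of which have curvature $\kappa$. For $r\in[1,\kappa]$, let $\pi[a]$ be obtained by changing $a$ of those curvatures to $r$. Set

$$\nu(\pi,r)=\min_{a\in\{0,\dots,3k\}}\nu(\pi[a]).$$

We call $r$ *neutral* for $\pi$ if $\nu(\pi,r)=\nu(\pi)$.

*Lemma 2:* There are $c,c'\in(0,1)$, depending only on $k$, with the following property. Consider a $k$-price algorithm with $\kappa\ge8$ and $T_m<\infty$, and put

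$$z_*=1+\frac{c'}{T_m\ln\kappa}.$$

For $\pi$ and $r$ as above, at least $2k$ values $a\in\{1,\dots,3k\}$ satisfy

$$\nu(\pi[a])=\nu(\pi,r),\qquad |Q_{\pi[a]}(z_*)|\ge c\,|Q_\pi(z_*)|. \tag{7}$$

If $r$ is neutral, these values also satisfy

$$\frac{|Q_{\pi[a]}(z_*)|}{S(\pi[a])}\ge c\,\frac{|Q_\pi(z_*)|}{S(\pi)}. \tag{8}$$

The proof is given in Appendix B.

Thus, a replacement either makes $|Q_\pi|$ grow with $S(\pi)$ or lowers $\nu$. By Lemma 1, the latter can happen only $2k$ times. This leads to the main result.

*Theorem 1:* For each $k\ge1$, there is $c_k>0$ such that, for $\kappa\ge8$ and $m\ge19k^2$, every $k$-price algorithm satisfies

$$T_m\ge c_k\,\frac{(\kappa/m)^{1/(2k)}}{\ln\kappa}. \tag{9}$$

The proof is given in Appendix C.

*Remark 3:* The plug-and-play requirement can be replaced by a bound on disturbance amplification. Let the rules depend on $m$, and assume (A2) only for that size. Suppose that the impulse responses of all $G_r$ and all closed loops $(I-KG_\pi)^{-1}K$ have norm at most $b_0\ge1$ at every time. Since

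$$Q_\pi/Q_{\pi'}=\det\big(I_k-(I-KG_{\pi'})^{-1}K(G_\pi-G_{\pi'})\big),$$

this ratio has modulus at most $(3b_0/(z-1))^{2k}$ for $1<z\le2$. Other population sizes enter the proof only through Lemma 1. Hence, (9) holds with $c_k/b_0$ in place of $c_k$.

### B. Main Algorithm

We return to the general problem (1). Put

$$\theta=\max\{4,\kappa^{1/k}\},\qquad \tau_j=\theta^{j-1/2},\quad j=1,\dots,k.$$

The *level* of a device is the least $h\ge1$ with $r_\sigma\le\theta^h$. Its elements inherit this level, denoted by $h(e)$.

Besides $x_e$, element $e$ stores a virtual flow $\xi_e^j$ for each $j>h(e)$. Its flow in layer $j$ is

$$f_e^j=\begin{cases}x_e,&j\le h(e),\\ \xi_e^j,&j>h(e).\end{cases}$$

We replace $Ox=l$ by

$$Of^j=l,\qquad j=1,\dots,k. \tag{10}$$

The feasible decisions are unchanged, because $f^1=x$ and one may take $\xi_e^j=x_e$. However, each layer now has its own price vector $\lambda^j$, which can be adjusted at its own scale $\tau_j$.

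Write $\Lambda^h=\lambda^1+\dots+\lambda^h$. For a device of level $h$, the updating rules are

$$x_\sigma^+=\arg\min_{p\in\Omega_\sigma}\Big\{C_\sigma(p)-\langle(O^T\Lambda^h)_\sigma,p\rangle+\frac{\tau_h}2\|p-x_\sigma\|^2\Big\}, \tag{11}$$

$$(\xi_e^j)^+=\xi_e^j+(O^T\lambda^j)_e/\tau_j,\qquad j>h. \tag{12}$$

Each node then performs

$$(\lambda_i^j)^+=\lambda_i^j+\frac{\tau_j}{16d_i}\Big(l-O\big(2(f^j)^+-f^j\big)\Big)_i. \tag{13}$$

**Algorithm 1: Multiprice Newton Descent**

```
Input:      κ, k, local costs, limits, and loads.
Initialize: Any decisions, virtual flows, and prices.
repeat
   Each ER sends k prices per carrier to its participants and neighbor ERs.
   Each device applies (11) and (12) and reports its layer flows.
   Each ER applies (13).
until convergence
```

*Remark 4:* For a quadratic cost without limits, (11) is a Newton step with the regularized local Hessian $\nabla^2C_\sigma+\tau_hI$. As in [1], the two ERs at the ends of a line can both compute its update. They then exchange only prices.

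*Theorem 2:* Under the assumptions of Section II-A, the decisions of Algorithm 1 converge to the optimum $x^*$ of (1). If, in addition, every $\Omega_\sigma$ is the whole space, then

$$\|x(t)-x^*\|\le E_0\left(1-\frac1{8000\,\beta MN\kappa^{1/(2k)}}\right)^t, \tag{14}$$

where $E_0$ is independent of $t$. From the zero initial state,

$$E_0^2\le2\tau_k\|x^*\|^2+216MN\|\nabla C(x^*)\|^2.$$

On the single EB of Section II-B, Algorithm 1 is a $k$-price algorithm with $T_m\le8000\,m\,\kappa^{1/(2k)}$.

The proof is given in Appendix D. Combining Theorems 1 and 2 gives the exact exponent.

*Corollary 1:* Fix $k\ge1$ and $m\ge19k^2$. As $\kappa\to\infty$, the infimum of $T_m$ over all $k$-price algorithms is $\kappa^{1/(2k)+o(1)}$.

Moreover, for $k\ge\log_4\kappa$, the time constant in (14) is at most $16000\,\beta MN$, regardless of $\kappa$.

### C. Effect of the System Scale

The bound (14) deteriorates as the system grows. Some deterioration is unavoidable.

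*Theorem 3:* Let $m\ge2$ and $\kappa\ge3$. Consider rules (4) satisfying (A1), with any $k$, and allow them to depend on $t$ and $m$. Suppose that, at round $t$ from the nominal initial state,

$$|x_1(t)-x_1^*|\le|\ell|/8$$

for all populations in $\{1,\kappa\}^m$ and all small $\ell$. Then $t\ge\frac16\sqrt{\min\{m,\kappa\}}$.

The proof is given in Appendix E.

## IV. Comparison Analysis

The comparison in this section is analytical. Apply the forward Euler method to the routing dynamics [1, (41), (44)] on uncongested parallel lines with a fixed exchange. Allowing arbitrary gains $\eta,\gamma>0$, we obtain

$$x_i^+=x_i+\eta(y/r_i-x_i),\qquad y^+=y+\gamma\Big(\ell-\frac1m\sum_ix_i\Big). \tag{15}$$

If all curvatures equal $r$, two eigenvalues have the form $1-\zeta$, where

$$\zeta^2-\eta\zeta+\eta\gamma/r=0.$$

Their product is $1-\eta+\eta\gamma/r$, so convergence at $r=1$ requires $\gamma<1$.

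Now let $r=\kappa$. If the roots are real, the smaller lies in $(0,2\gamma/\kappa]$. Otherwise, their real part is $\eta/2<2\gamma/\kappa$. In both cases, the time constant exceeds $\kappa/2$.

**TABLE I. Worst-Case Time Constants for Fixed $k$ and $m\ge19k^2$**

| Rule | Prices | Dependence on $\kappa$ |
|---|---|---|
| Newton rule (15), any gains | 1 | more than $\kappa/2$ |
| Tuned momentum [4] | 1 | order $\kappa^{1/2}$ |
| Algorithm 1 | $k$ | at most order $\kappa^{1/(2k)}$ |
| Any $k$-price algorithm | $k$ | at least order $\kappa^{1/(2k)}/\ln\kappa$ |

The momentum bound does not depend on $m$. Therefore, the guarantee for Algorithm 1 is better only when $\kappa$ is large relative to the system size, in agreement with Theorem 3.

## V. Conclusion

For time-invariant algorithms satisfying (A1) and (A2), the number of shared prices determines how much local Hessians can help. On a fixed EB with at least $19k^2$ participants, the best exponent of the curvature ratio is $1/(2k)$. A layered algorithm attains this exponent on every fixed network without operating limits. The factor $\ln\kappa$ and the dependence on system size remain unmatched. We have proved no rate under active operating limits.

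## Appendix A: Linearization and Proof of Lemma 1

Let $\mathcal A$ be the linearized closed-loop matrix of a population. Differentiating the first bound in (A2) at the origin gives $\|\mathcal A^t(\mathcal A-I)\|\le C_0\rho^t$. Hence, every eigenvalue other than $1$ has modulus at most $\rho_*$. Differentiating the second bound shows that the linearized decisions converge to (3).

Taking Schur complements gives

$$Q_\pi=\det\begin{pmatrix}zI-A_0&-B_0G_\pi\\-H_0&I_k-D_0G_\pi\end{pmatrix},\qquad \det(zI-\mathcal A)=Q_\pi\prod_{i=1}^m\det(zI-A_{r_i}). \tag{16}$$

Only the last $k$ columns of the first matrix depend on $\pi$. Thus, $Q_\pi$ is a polynomial of degree at most $k$ in the weights $\pi(r)$. Its coefficients are rational in $z$, with finite poles only at eigenvalues of the $A_r$.

If all $m\ge2$ participants have curvature $r$, the subspace $s_0=0$, $\sum_is_i=0$ is invariant. On it, each participant evolves by $A_r$. Every eigenvalue of $A_r$ is therefore a closed-loop eigenvalue. Together with (16), this proves two facts.

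**(F1)** On $|z|>1$, the coefficients are holomorphic, and $Q_\pi$ has no zeros for any population.

**(F2)** On $0<|z-1|<1/T_m$, the same holds for populations of size $m\ge2$.

To prove Lemma 1, let $n_0=\dim s_0$. For $\alpha\in[0,1]$, set

$$q_\alpha(z)=z^{-n_0}Q_{(1-\alpha)\pi'+\alpha\pi}(z).$$

This function is holomorphic on $\{|z|>1\}\cup\{\infty\}$ and equals $1$ at infinity. For rational $\alpha$, the mixture is a population, so $q_\alpha$ has no zeros there. Hurwitz's theorem extends this to all $\alpha\in[0,1]$. Consequently,

$$\psi(z)=\int_0^1\frac{\partial_\alpha q_\alpha(z)}{q_\alpha(z)}\,d\alpha$$

is holomorphic, with $\psi(\infty)=0$ and $e^\psi=Q_\pi/Q_{\pi'}$.

For fixed $z$, the polynomial $\alpha\mapsto q_\alpha(z)$ has at most $k$ roots. The segment $[0,1]$ subtends less than a straight angle at each root. Hence, $|\operatorname{Im}\psi|$ is less than $k$ straight angles, and $e^{\psi/(2k)}$ has positive real part.

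Schwarz's lemma in the variable $1/z$ now gives

$$\big|e^{\psi(z)/(2k)}\big|\le\frac{|z|+1}{|z|-1}.$$

This is (6). Letting $z\downarrow1$ gives the bound on the orders. ∎

## Appendix B: Proof of Lemma 2

We use Dufresnoy's theorem [12] in the form of [13, Theorem 8.2]. Fix $2k+1$ hyperplanes in complex projective space $\mathbb P^k$, any $k+1$ of which have empty intersection. There is a constant $K_0$ such that every holomorphic map from the unit disc to their complement has Fubini–Study derivative at most $K_0/(1-|\zeta|^2)$ at $\zeta$.

For a polynomial, $\|\cdot\|$ denotes the Euclidean norm of its coefficients. All constants below depend only on $k$. Put $\delta=1/T_m$ and

$$p_z(a)=(z-1)^{-\nu(\pi,r)}Q_{\pi[a]}(z).$$

This is a polynomial of degree at most $k$ in $a$. By interpolation, $\nu(\pi,r)$ is the least order at $z=1$ among the coefficients of $Q_{\pi[a]}$. Therefore, the coefficients of $p_z$ are holomorphic on $|z-1|<\delta$, and $p_1\not\equiv0$. The curvature $r$ is neutral exactly when $p_1(0)\ne0$.

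*Step 1: Optimality forces a factor of $p_1$.* Choose a participant whose curvature remains $\kappa$. Let $x_a(t)$ be its linearized decision in $\pi[a]$, for $\ell=1$ and the nominal initial state. Set $\hat x_a(z)=\sum_{t\ge0}x_a(t)z^{-t-1}$. By (3),

$$\lim_{z\downarrow1}(z-1)\hat x_a(z)=\frac1{\kappa S(\pi[a])},\qquad a=0,\dots,3k.$$

The transformed prices solve $(I_k-KG_{\pi[a]})\hat y=g_a$, where $g_a$ is affine in $a$ and rational in $z$. Also, $\hat x_a$ is affine in $\hat y$, with coefficients independent of $a$. By Cramer's rule, $(z-1)p_z(a)\hat x_a(z)$ is a polynomial of degree at most $k$ in $a$.

As $z\downarrow1$, its values converge at $3k+1$ points. It therefore converges to a polynomial $q$ of degree at most $k$, and

$$p_1(a)=\kappa S(\pi[a])\,q(a) \tag{17}$$

at these points. Both sides have degree at most $k+1<3k+1$, so (17) is a polynomial identity.

By compactness, $\|q_1\|\|q_2\|\le C_1\|q_1q_2\|$ for all polynomials of degrees at most $1$ and $k$. We apply this to (17). Since $S(\pi[a])$ is at most $1+3k$ times the norm of the affine polynomial $S(\pi[\cdot])$, there is $C_2\ge1$ with

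$$\frac{|p_1(0)|}{\|p_1\|}\le C_2\,\frac{S(\pi)}{S(\pi[a])},\qquad a=1,\dots,3k. \tag{18}$$

*Step 2: The direction of $p_z$ changes slowly.* Consider the hyperplanes $\{p:p(a)=0\}$ for $a=0,\dots,3k$. Any $k+1$ of them have empty intersection in $\mathbb P^k$.

By (F2), the curve $z\mapsto[p_z]$ avoids all of them on $0<|z-1|<\delta$. At $z=1$, it meets at most $k$. Thus, it omits $2k+1$ of them on the whole disc. There are finitely many choices of these hyperplanes, so Dufresnoy's theorem applies with a constant depending only on $k$.

By interpolation, there is $c_1>0$ such that any nonzero polynomial $p$ of degree at most $k$ satisfies $|p(a)|<2c_1\|p\|$ for at most $k$ values $a\in\{1,\dots,3k\}$. Hence, at least $2k$ values satisfy $|p_1(a)|\ge2c_1\|p_1\|$. Fix any of them. Then $\nu(\pi[a])=\nu(\pi,r)$.

The function $[p]\mapsto|p(a)|/\|p\|$ is uniformly continuous on $\mathbb P^k$. The derivative bound therefore supplies $c'\in(0,1)$ such that

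$$|p_z(a)|\ge c_1\|p_z\|\qquad\text{for }|z-1|<c'\delta.$$

On this disc, the function

$$g(z)=c_1\frac{p_z(0)}{p_z(a)}=c_1\frac{Q_\pi(z)}{Q_{\pi[a]}(z)}$$

is holomorphic, and $|g|\le1$. Evaluating at $z_*$ proves (7).

*Step 3: The neutral case.* If $r$ is neutral, $g$ has no zeros on the disc. Thus, $-\ln|g|$ is nonnegative and harmonic. Put $\varepsilon=1/\ln\kappa<1/2$ and $\vartheta=S(\pi)/S(\pi[a])\ge1/\kappa$. Harnack's inequality and (18) give

$$|g(z_*)|\le|g(1)|^{\frac{1-\varepsilon}{1+\varepsilon}}\le|g(1)|^{1-2\varepsilon}\le(C_2\vartheta)^{1-2\varepsilon}\le e^2C_2\vartheta.$$

This proves (8), after decreasing $c$ if necessary. ∎

## Appendix C: Proof of Theorem 1

We may assume that $T_m<\infty$. Define

$$\Psi(\pi)=\frac{|Q_\pi(z_*)|}{S(\pi)},\qquad \mathcal R=\{\kappa2^{-i}:i=0,1,\dots\}\cap[1,\kappa].$$

Start with the population $\pi_0$ in which all $m$ curvatures equal $\kappa$. At each stage, let $r$ be the smallest member of $\mathcal R$ that is neutral for the current population $\pi$. It exists because $\kappa$ is always neutral.

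*Final stage: $r<2$.* Make one replacement with curvature $r$ according to Lemma 2, and stop. By (8), $\Psi$ is multiplied by at least $c$.

*Intermediate stage: $r\ge2$.* Here, $r/2\in\mathcal R$ is not neutral. Change $a$ curvatures from $\kappa$ to $r$ and $b$ curvatures from $\kappa$ to $r/2$. The resulting determinant (5) is a polynomial of total degree at most $k$ in $(a,b)$.

Let $\nu'$ be the least order of its coefficients at $z=1$. Setting $a=0$ shows that

$$\nu'\le\nu(\pi,r/2)<\nu(\pi).$$

The coefficient of $(z-1)^{\nu'}$ is a nonzero polynomial in $(a,b)$. It vanishes identically in $b$ for at most $k$ values of $a$.

Choose $a$ outside these values and among the $2k$ values supplied by Lemma 2 for $r$. The population $\pi'=\pi[a]$ satisfies

$$\Psi(\pi')\ge c\,\Psi(\pi),\qquad \nu(\pi',r/2)=\nu'.$$

Apply Lemma 2 again, now to $\pi'$ and $r/2$. We obtain $\pi''$ with $\nu(\pi'')=\nu'$ and $|Q_{\pi''}(z_*)|\ge c|Q_{\pi'}(z_*)|$. Since $\pi'$ contains a participant of curvature $r$,

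$$S(\pi'')\le S(\pi')+\frac{6k}{mr}\le(1+6k)S(\pi').$$

Thus, an intermediate stage lowers $\nu$ by at least one and multiplies $\Psi$ by at least $c^2/(1+6k)$.

*Termination.* Each stage uses at most $6k$ participants of curvature $\kappa$. Since $m\ge19k^2\ge6k(2k+1)+1$, Lemma 2 remains applicable throughout $2k+1$ stages. By Lemma 1, these stages cannot all be intermediate.

The process therefore ends at a population $\pi$ with $\Psi(\pi)\ge c''\Psi(\pi_0)$, where $c''>0$ depends only on $k$. This population contains a curvature below $2$, so $S(\pi)\ge1/(2m)$. Since $S(\pi_0)=1/\kappa$ and $z_*\le2$, Lemma 1 gives

$$\frac{c''\kappa}{2m}\le\left|\frac{Q_\pi(z_*)}{Q_{\pi_0}(z_*)}\right|\le\left(\frac{3T_m\ln\kappa}{c'}\right)^{2k}.$$

Rearranging proves (9). ∎

## Appendix D: Proof of Theorem 2

*Step 1: Scaling and convergence.* Let $D=\operatorname{diag}(d_i)$. Let $\omega=(\omega_x,\omega_\xi)$ have entries $\sqrt{\tau_{h(e)}}\,x_e$ and $\sqrt{\tau_j}\,\xi_e^j$. Define $Z=(Z_x\ Z_\xi)$, $b$, and $v$ by

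$$(Z\omega)^j=\tfrac14\sqrt{\tau_j}D^{-1/2}Of^j,\qquad b^j=\tfrac14\sqrt{\tau_j}D^{-1/2}l,\qquad \lambda^j=\tfrac14\sqrt{\tau_j}D^{-1/2}v^j.$$

Then (10) reads $Z\omega=b$. We have $\|D^{-1/2}O\|^2\le2$. Since $\theta\ge4$, we also have $\sum_j\tau_j\|f^j\|^2\le\frac43\|\omega\|^2$. Hence, $\|Z\|\le1/2$.

Let $\phi(\omega)$ be the cost $C(x)$ plus the indicator function of the limits. Rules (11)–(13) become

$$\omega^+=\operatorname{prox}_\phi(\omega+Z^Tv),\qquad v^+=v+b-Z(2\omega^+-\omega). \tag{19}$$

By [16, Theorem 1], in finite dimensions this iteration converges to a saddle point if $\phi$ is proper, closed, and convex, $\|Z\|<1$, and a saddle point exists. One exists here because the optimum is attained and all constraints are polyhedral. This proves the first assertion. From now on, there are no limits.

*Step 2: Singular values independent of $\kappa$.* Put $\Gamma=2MN$. For a set $E$ of elements, let $O_E$ consist of the corresponding columns. For every vector $\Lambda$, there is $\tilde\Lambda$ with

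$$O_E^T\tilde\Lambda=O_E^T\Lambda,\qquad \|D^{1/2}\tilde\Lambda\|\le\sqrt\Gamma\,\|O_E^T\Lambda\|. \tag{20}$$

Indeed, consider the connected components formed by the lines in $E$. On each component with no injection in $E$, subtract a constant so that one entry vanishes. Every entry is then a signed sum of at most $N$ distinct entries of $O_E^T\Lambda$. The Cauchy–Schwarz inequality and $\sum_id_i\le2M$ give (20).

Let $E_j=\{e:h(e)\le j\}$. The matrix $Z_\xi$ is block diagonal, with blocks $\frac14D^{-1/2}O_{E_{j-1}}$. By (20), its nonzero singular values are at least $1/(4\sqrt\Gamma)$.

For $Z$ itself, take any $v$ and put $a=Z^Tv$. The entries of $a$ are

$$a_e^j=\begin{cases}\tau_j^{-1/2}(O^T\Lambda^j)_e,&j=h(e),\\ \tau_j^{-1/2}(O^T\lambda^j)_e,&j>h(e).\end{cases}$$

Set $a_e^j=0$ for $j<h(e)$. For $e\in E_j$, we obtain $(O^T\Lambda^j)_e=\sum_{i\le j}\sqrt{\tau_i}\,a_e^i$. Applying (20) to $\Lambda^j$ and $E_j$ yields $\tilde\Lambda^j$ with

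$$\alpha_j:=\tau_j^{-1/2}\|D^{1/2}\tilde\Lambda^j\|\le\sqrt\Gamma\sum_{i\le j}2^{i-j}\|a^i\|.$$

Young's convolution inequality gives $\|\alpha\|\le2\sqrt\Gamma\|a\|$.

Let $\tilde v$ correspond to the prices $\tilde\Lambda^j-\tilde\Lambda^{j-1}$, where $\tilde\Lambda^0=0$ and $\alpha_0=0$. The sets $E_j$ are nested, so $Z^T\tilde v=a$. Also, $\|\tilde v^j\|\le4(\alpha_j+\alpha_{j-1}/2)$, which gives $\|\tilde v\|\le12\sqrt\Gamma\|a\|$. Thus, the nonzero singular values of $Z$ are at least $1/(12\sqrt\Gamma)$.

*Step 3: Contraction.* Put $w=(\omega,v)$ and

$$P=\begin{pmatrix}I&Z^T\\Z&I\end{pmatrix},\qquad \tfrac12I\preceq P\preceq\tfrac32I.$$

By (19),

$$P(w-w^+)=\big(\nabla\phi(\omega^+)-Z^Tv^+,\ Z\omega^+-b\big)=:(\epsilon_1,\epsilon_2)=\epsilon.$$

Let $w^*$ be the saddle point nearest to $w$ in the $P$-norm. Let $\Delta$ denote the value at $w^+$ minus the value at $w^*$, and put $g=\Delta\nabla\phi$. Expanding the squares gives

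$$\|w-w^*\|_P^2-\|w^+-w^*\|_P^2=\|w-w^+\|_P^2+2\langle g,\Delta\omega\rangle. \tag{21}$$

Set $L=\beta\sqrt\theta\ge2$. The function $\phi$ depends only on $\omega_x$. By the choice of levels, its Hessian in $\omega_x$ lies between $I/L$ and $LI$. Therefore,

$$2\langle g,\Delta\omega\rangle\ge\big(\|\Delta\omega_x\|^2+\|g\|^2\big)/L.$$

Moreover, $\|w-w^+\|_P^2\ge\frac23\|\epsilon\|^2$. The right side of (21) is thus at least $R^2/L$, where

$$R^2=\|\epsilon\|^2+\|\Delta\omega_x\|^2+\|g\|^2.$$

The set of saddle points is $w^*+(\{0\}\times\ker Z_\xi\times\ker Z^T)$. The vectors

$$Z_\xi\Delta\omega_\xi=\epsilon_2-Z_x\Delta\omega_x,\qquad Z^T\Delta v=g-\epsilon_1$$

each have squared norm at most $2R^2$. Let $V$ denote the squared $P$-distance to this set. By Step 2,

$$V(w^+)\le\tfrac32(1+32\Gamma+288\Gamma)R^2\le482\,\Gamma R^2.$$

Together with (21), this gives

$$V(w^+)\le\Big(1+\frac1{482\,\Gamma L}\Big)^{-1}V(w).$$

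Now use $(1+p)^{-1/2}\le1-p/4$ for $0\le p\le1$, and $L\le2\beta\kappa^{1/(2k)}$. It follows that $\sqrt V$ contracts by the factor in (14). Since $\tau_1\ge2$, we have $\|x-x^*\|^2\le V(w)$. This proves (14) with $E_0^2=V(w(0))$.

For the zero initial state, choose the saddle point with $\xi_e^j=x_e^*$ and the least-norm multiplier. Then

$$\|\omega^*\|^2\le\tfrac43\tau_k\|x^*\|^2,\qquad \|v^*\|^2\le144\,\Gamma\|\nabla\phi(\omega^*)\|^2\le72\,\Gamma\|\nabla C(x^*)\|^2.$$

The bound on $E_0$ follows from $P\preceq\frac32I$.

*Step 4: Membership in the class.* On a single EB, each participant reports its $k$ layer flows. Take $s_0^j=\lambda^j+\tau_j\bar u^j/8$ as the state of the ER. Rule (13) becomes

$$y^j=s_0^j-\tau_j\bar u^j/8,\qquad (s_0^j)^+=s_0^j+\tau_j(\ell-\bar u^j)/16.$$

All rules are linear, have the form (4), and are independent of $m$. With zero as the nominal initial state, (A1) holds.

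The states $s$ and $w$ are related by an invertible linear map. By (21), $\|w^+-w\|_P\le\sqrt{V(w)}$. A saddle point can be chosen linearly in $\ell$, so $\sqrt{V(w(0))}$ is at most a constant times $\|s(0)\|+|\ell|$. Thus, (A2) holds with the factor in (14), where $N=\beta=1$ and $M=m$. ∎

## Appendix E: Proof of Theorem 3

We use the Ehlich–Zeller and Rivlin–Cheney inequality, as stated in [18]. Suppose that a real polynomial takes values in $[b_1,b_2]$ at $0,1,\dots,n$, and that its derivative has modulus at least $\gamma$ somewhere in $[0,n]$. Then its degree is at least $\sqrt{\gamma n/(\gamma+b_2-b_1)}$.

Let participant $1$ have curvature $\kappa$. Let $a$ of the others have curvature $1$, and let the rest have curvature $\kappa$. In the linearized system, participants of equal curvature have equal states. Each averaging operation raises the degree in $a$ by at most one. Hence,

$$q(a)=\frac{\partial x_1(t)}{\partial\ell}\Big|_{\ell=0}$$

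is a polynomial of degree at most $t$. By hypothesis and (3),

$$\left|q(a)-\frac m{m+a(\kappa-1)}\right|\le\frac18,\qquad a=0,\dots,m-1.$$

These values of $q$ lie in $[-1/8,9/8]$. For $a_0=\lceil m/(\kappa-1)\rceil\le m-1$, we have $q(0)-q(a_0)\ge1/4$. The cited inequality, with $\gamma=1/(4a_0)$, gives

$$t^2\ge\frac{m-1}{1+5a_0}\ge\frac{m/2}{6+7.5\,m/\kappa}\ge\frac{\min\{m,\kappa\}}{27}.$$

This implies the claim. ∎
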